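\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,parskip}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\normP}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}_p}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Monte Carlo Estimators for the Schatten $p$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dudley, Saibaba and
Alexanderian on the bias and sample size of a Chebyshev Monte Carlo estimator
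for the Schatten $p$-norm. The Chebyshev error for $x^{p/2}$ is bounded by
evaluating a sum with nonnegative coefficients at one real point, so no complex
analysis is needed. Both conclusions of the theorem then follow from a single
inequality that holds for every realization of the samples. The proof covers all
real $p\ge1$, requires less of the polynomial degree, and lowers the constant in
the sample size from $72$ to $32$.
\end{abstract}

\section{Introduction}

Let $\A\in\R^{n\times n}$ be symmetric positive semidefinite (SPSD), with
eigenvalues $\lambda_1,\dots,\lambda_n$. For real $p\ge1$, its Schatten $p$-norm is
\[
  \normP{\A}=(\lambda_1^p+\dots+\lambda_n^p)^{1/p}.
\]
This norm serves as a criterion in optimal experimental design, where $\A$ is a
large covariance matrix that can only be applied to vectors. For that setting,
Dudley, Saibaba and Alexanderian~\cite{dsa} studied the estimators
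\begin{equation}\label{eq:est}
  X_M=\Big(\frac1M\sum_{j=1}^M\w_j^T\A^p\w_j\Big)^{1/p},\qquad
  Y_{M,N}=\Big(\frac1M\sum_{j=1}^M\w_j^T\psi_N(\A)^2\w_j\Big)^{1/p}.
\end{equation}
Here the $\w_j$ are independent standard Gaussian vectors. For $Y_{M,N}$, the
spectrum of $\A$ is assumed to lie in $[a,b]$ with $0<a<b$, and $\psi_N$ is the
Chebyshev series of $x^{p/2}$ on $[a,b]$, truncated at degree $N$. Throughout,
\[
  q=\frac p2,\qquad \kappa=\sqrt{\frac ba},\qquad \rho=\frac{\kappa+1}{\kappa-1}.
\]

\begin{definition}
Let $\varepsilon>0$ and $0<\delta<1$. A random variable $W$ is an
$(\varepsilon,\delta)$ estimator for a number $\mu\ge0$ if
$\mP(|W-\mu|>\varepsilon\mu)\le\delta$.
\end{definition}

The main theorem of~\cite{dsa} is its Theorem~2.\footnote{Statement numbers and
comparisons refer to the arXiv version of May 2020.} It assumes that
$0<\varepsilon\le1$ and that $N$ satisfies a condition which, after
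exponentiation, reads
\begin{equation}\label{eq:oldN}
  \rho^N\ \ge\ \frac4\varepsilon\,(\kappa^2+1)^q(\kappa-1)
  \Big(\kappa^p+\sqrt{\tfrac\varepsilon2+\kappa^{2p}}\Big).
\end{equation}
Its conclusions are the bias bound
\begin{equation}\label{eq:oldbias}
  \big|\Ev(Y_{M,N})-\normP{\A}\big|\le
  \Big[\frac\varepsilon2+\Big(1+\frac\varepsilon2\Big)\sqrt{\frac2M}\,\Big]\normP{\A},
\end{equation}
and that $Y_{M,N}$ is an $(\varepsilon,\delta)$ estimator for $\normP{\A}$ once
$M\ge72\varepsilon^{-2}\ln(2/\delta)$. This article gives a simpler proof.

\textbf{Related work}.
The proof in~\cite{dsa} adapts an argument of Han, Malioutov, Avron and
Shin~\cite{han}, and is the only proof of the theorem that we know. It imports
three results: Bernstein's approximation theorem for functions analytic in an
ellipse, the tail bound of Roosta-Khorasani and Ascher~\cite[Theorem~3]{ra}, and
an inequality of Nollau for fractional powers of a random variable
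(see~\cite[Proposition~3]{dsa}). It obtains~\eqref{eq:oldN} by solving a quadratic
inequality for the absolute error. The bias and the tail are then treated by
separate arguments, each passing through $\tr(\psi_N(\A)^2)$. Sharper Gaussian
tail bounds have since appeared~\cite{ck,hallman}, but substituting them leaves
the other steps in place.

Our polynomial estimate starts from the nonnegativity of the Chebyshev
coefficients of a monomial. Newman and Rivlin~\cite{nr}, Sachdeva and
Vishnoi~\cite{sv}, and Saibaba~\cite{saibaba} used this to bound the truncation
error for integer powers by a coin-tossing probability, and our
inequality~\eqref{eq:mono} is a form of Chernoff's bound for that probability.
Converting a power series into a Chebyshev series is also classical;
Guyker~\cite{guyker} derives convergence rates for such expansions from
nonnegativity. Braverman~\cite{braverman} used the binomial series to estimate
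Schatten norms. He truncates that series itself, which gives a different
estimator, with a degree bound that scales with $b/a$ rather than $\sqrt{b/a}$,
up to logarithms.

\textbf{Our approach and contributions}.
We use no result of~\cite{dsa}, and we assume only the elementary facts listed in
Section~\ref{sec:background}. The proof is simpler in two places.
\begin{enumerate}
\item Bernstein's theorem is replaced by a one-line estimate for monomials, summed
over the binomial series (Proposition~\ref{prop:cheb}). This handles integer and
non-integer powers together, and the resulting bound is smaller than the one
in~\cite{dsa} by a factor $\kappa+1$.
\item We work with relative errors and compare $Y_{M,N}$ with $X_M$ on the same
samples. One inequality, \eqref{eq:key}, then gives both conclusions. This removes
the quadratic inequality, the intermediate trace, the separate bias analysis, and
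Nollau's inequality.
\end{enumerate}
The remaining ingredient is a standard chi-square estimate, which we prove in
Section~\ref{sec:mc}. It also yields the sample size bound for $X_M$
in~\cite[Theorem~1]{dsa}.

\section{Background}\label{sec:background}

\subsection{Gaussian variables and real powers}
A standard Gaussian vector has independent standard normal coordinates in any
orthonormal basis. If $g$ is standard normal, then $\Var(g^2)=2$ and
$\Ev(e^{sg^2})=(1-2s)^{-1/2}$ for $s<1/2$.

For $q>0$, the binomial series $(1+u)^q=\sum_{k\ge0}\binom qk u^k$ converges
absolutely and uniformly on $[-1,1]$. Also, since $u^{1/p}$ lies between $1$ and $u$,
\begin{equation}\label{eq:root}
  |u^{1/p}-1|\le|u-1|,\qquad u\ge0.
\end{equation}

\subsection{Chebyshev polynomials}
The polynomials $T_j(\cos\theta)=\cos(j\theta)$ are bounded by $1$ in modulus on
$[-1,1]$, and for $j\ge0$ they satisfy
\begin{equation}\label{eq:T}
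  t\,T_j(t)=\frac{T_{j+1}(t)+T_{|j-1|}(t)}2,\qquad
  T_j\Big(\frac{\rho+\rho^{-1}}2\Big)=\frac{\rho^j+\rho^{-j}}2 .
\end{equation}
For $f$ continuous on $[-1,1]$, the truncated Chebyshev series of degree $N\ge0$ is
\[
  P_Nf=\frac{c_0}2+\sum_{j=1}^Nc_jT_j,\qquad
  c_j=\frac2\pi\int_0^\pi f(\cos\theta)\cos(j\theta)\,d\theta .
\]
Thus $P_NT_j=T_j$ for $j\le N$ and $P_NT_j=0$ for $j>N$. Being defined by finitely
many integrals, $P_N$ may be applied term by term to a uniformly convergent series.

\section{The Monte Carlo Estimator and its Analysis}\label{sec:mc}

For a nonzero SPSD matrix $\A$, put $Z=X_M^p/\normP{\A}^p$. This is the only
random variable whose distribution we need to study. The following bounds are
known~\cite{at,ra}, and the proof is the textbook computation for chi-square
variables~\cite[Chapter~2]{wainwright}.

\begin{proposition}[Sampling error]\label{prop:Z}
We have $\Ev|Z-1|\le\sqrt{2/M}$, and $\mP(|Z-1|>\tau)\le2e^{-M\tau^2/8}$ for
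$0<\tau\le1$.
\end{proposition}
\begin{proof}
In an orthonormal eigenbasis of $\A$, we have
$Z=\sum_{\ell=1}^{nM}\omega_\ell g_\ell^2$, where the $g_\ell$ are independent
standard normal variables and the weights are the numbers
$\lambda_i^p/(M\normP{\A}^p)$, each repeated $M$ times. The weights sum to $1$ and
lie in $[0,1/M]$, so $\sum\omega_\ell^2\le1/M$. Hence
$(\Ev|Z-1|)^2\le\Var(Z)=2\sum\omega_\ell^2\le2/M$.

For $|s|\le1/4$,
\[
  \ln\Ev\big(e^{s(g_\ell^2-1)}\big)=\sum_{k\ge2}\frac{(2s)^k}{2k}
  \le\frac{s^2}{1-2|s|}\le2s^2 .
\]
Taking $s=\pm M\tau\omega_\ell/4$ and using independence, we get
\begin{equation}\label{eq:mgf}
  \Ev\big(e^{\pm M\tau(Z-1)/4}\big)\le e^{M\tau^2/8}.
\end{equation}
By Markov's inequality, each tail has probability at most
$e^{-M\tau^2/4}e^{M\tau^2/8}=e^{-M\tau^2/8}$.
\end{proof}

\begin{theorem}[$(\varepsilon,\delta)$ estimator]\label{thm:X}
Let $\A$ be SPSD, $p\ge1$, $0<\varepsilon\le1$ and $0<\delta<1$. If
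$M\ge8\varepsilon^{-2}\ln(2/\delta)$, then $X_M$ is an $(\varepsilon,\delta)$
estimator for $\normP{\A}$.
\end{theorem}
\begin{proof}
If $\A=0$, then $X_M=0$. Otherwise $|X_M/\normP{\A}-1|\le|Z-1|$
by~\eqref{eq:root}, and Proposition~\ref{prop:Z} applies with $\tau=\varepsilon$.
\end{proof}

\begin{remark}
Theorem~1 of~\cite{dsa} is stated for all $\varepsilon>0$. In that generality it
holds exactly when $p\ge2$. Indeed, if $p\ge2$, a relative error larger than
$\varepsilon>1$ forces $Z-1>\varepsilon^2$. By~\eqref{eq:mgf} with $\tau=1$, this
has probability at most $e^{M/8-M\varepsilon^2/4}\le e^{-M\varepsilon^2/8}$. If
$p<2$, take $n=M=1$, $\A=1$ and $\delta=2e^{-\varepsilon^2/8}$. As
$\varepsilon\to\infty$, the failure probability is
$\mP(g^2>(1+\varepsilon)^p)=e^{-(1/2+o(1))\varepsilon^p}$, which eventually
exceeds $\delta$. The main theorem assumes $\varepsilon\le1$ and is not affected.
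\end{remark}

\section{The Chebyshev Monte Carlo Estimator and its Analysis}\label{sec:cheb}

\subsection{Chebyshev Approximation of a Real Power}
Parametrize $[a,b]$ by $t\in[-1,1]$ through
\[
  x=\frac{a+b}2\Big(1+\frac t\sigma\Big),\qquad
  \sigma=\frac{b+a}{b-a}=\frac{\rho+\rho^{-1}}2 .
\]
The polynomial $\psi_N(x)$ in~\eqref{eq:est} is obtained by applying $P_N$ to
$x^q$, regarded as a function of $t$. By~\eqref{eq:T}, the numbers $T_j(\sigma)$
increase with $j$ and satisfy $T_j(\sigma)\ge\rho^j/2$.

\begin{proposition}[Truncation error]\label{prop:cheb}
For $q>0$, $N\ge0$ and $x\in[a,b]$,
\[
  |x^q-\psi_N(x)|\le\frac{(a+b)^q}{T_{N+1}(\sigma)}\le\frac{2(a+b)^q}{\rho^{N+1}} .
\]
\end{proposition}
\begin{proof}
We bound the error for each term of the binomial series and then add.

\textbf{Monomials.}
By~\eqref{eq:T} and induction on $k$, we have $t^k=\sum_j\gamma_{kj}T_j(t)$ with
all $\gamma_{kj}\ge0$. Evaluating this polynomial identity at $\sigma$ shows that,
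for $|t|\le1$,
\begin{equation}\label{eq:mono}
  |t^k-P_Nt^k|\le\sum_{j>N}\gamma_{kj}
  \le\sum_j\gamma_{kj}\frac{T_j(\sigma)}{T_{N+1}(\sigma)}
  =\frac{\sigma^k}{T_{N+1}(\sigma)} .
\end{equation}
Now apply $P_N$ to $x^q=\big(\frac{a+b}2\big)^q\sum_{k\ge0}\binom qk(t/\sigma)^k$.
The constant term is reproduced exactly and the powers of $\sigma$ cancel, so
\[
  |x^q-\psi_N(x)|\le\frac{(a+b)^q}{T_{N+1}(\sigma)}\cdot
  2^{-q}\sum_{k\ge1}\Big|\binom qk\Big| .
\]

\textbf{Binomial coefficients.}
The last sum equals $2^q-1+\nu(q)$, where
$\nu(q)=\sum_{k\ge0}\big(|\binom qk|-\binom qk\big)$, so it remains to show that
$\nu(q)\le1$. For $0<q\le1$, the coefficients alternate in sign from $k=1$ on.
Then $(1-1)^q=0$ gives $\sum_{k\ge1}|\binom qk|=1$, and $\nu(q)=2-2^q\le1$. For any
$q>0$, only indices $k>q$ contribute to $\nu(q)$, and
$\binom{q+1}{k+1}=\frac{q+1}{k+1}\binom qk$. Hence $\nu(q+1)\le\nu(q)$, which
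gives $\nu(q)\le1$ for all $q>0$.
\end{proof}

\subsection{Error Analysis}
In place of~\eqref{eq:oldN}, we assume only
\begin{equation}\label{eq:N}
  \rho^{N+1}\ge\frac{16}\varepsilon\,(\kappa^2+1)^q .
\end{equation}
To see that~\eqref{eq:oldN} implies~\eqref{eq:N}, multiply it by $\rho$ and note
that $\rho(\kappa-1)=\kappa+1$ and the last factor in~\eqref{eq:oldN} are both at
least $2$. The next theorem therefore contains~\cite[Theorem~2]{dsa}.

\begin{theorem}\label{thm:Y}
Let $\A$ be symmetric with spectrum in $[a,b]$, where $0<a<b$. Let $p\ge1$,
$0<\varepsilon\le1$ and $0<\delta<1$, and let $N\ge0$ satisfy~\eqref{eq:N}.
\begin{enumerate}
\item ($L^1$ bound): for every $M\ge1$,
\[
  \big|\Ev(Y_{M,N})-\normP{\A}\big|\le\Ev\big|Y_{M,N}-\normP{\A}\big|\le
  \Big[\frac\varepsilon3+\Big(1+\frac\varepsilon3\Big)\sqrt{\frac2M}\,\Big]\normP{\A}.
\]
\item (Sample size): $Y_{M,N}$ is an $(\varepsilon,\delta)$ estimator for
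$\normP{\A}$ whenever $M\ge32\varepsilon^{-2}\ln(2/\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
On $[a,b]$ we have $a+b\le(\kappa^2+1)x$, so Proposition~\ref{prop:cheb}
and~\eqref{eq:N} give $|\psi_N(x)-x^q|\le\frac\varepsilon8x^q$. Consequently,
\[
  |\psi_N(x)^2-x^p|\le\frac\varepsilon8\Big(2+\frac\varepsilon8\Big)x^p
  \le\frac\varepsilon3\,x^p .
\]
Expanding~\eqref{eq:est} in an eigenbasis of $\A$, we obtain
$|Y_{M,N}^p-X_M^p|\le\frac\varepsilon3X_M^p$ for every realization of the $\w_j$.
Together with~\eqref{eq:root}, this gives
\begin{equation}\label{eq:key}
  \bigg|\frac{Y_{M,N}}{\normP{\A}}-1\bigg|
  \le\bigg|\frac{Y_{M,N}^p}{\normP{\A}^p}-1\bigg|
  \le\frac\varepsilon3Z+|Z-1|
  \le\frac\varepsilon3+\Big(1+\frac\varepsilon3\Big)|Z-1| .
\end{equation}
Taking expectations and using Proposition~\ref{prop:Z} proves the first statement.
For the second, the right side of~\eqref{eq:key} is at most
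$\frac\varepsilon3+\frac43\cdot\frac\varepsilon2=\varepsilon$ unless
$|Z-1|>\varepsilon/2$. By Proposition~\ref{prop:Z}, that event has probability at
most $2e^{-M\varepsilon^2/32}\le\delta$.
\end{proof}

In computations, the truncated series is often replaced by an interpolant, as
in~\cite{han}. The same proof covers this variant with the constants of~\cite{dsa}.

\begin{remark}
Suppose that $\psi_N$ interpolates $x^q$ at the zeros of $T_{N+1}(t)$. On these
nodes, each $T_j$ agrees with $0$ or with $\pm T_i$ for some $i\le N$.
Thus~\eqref{eq:mono} and Proposition~\ref{prop:cheb} hold with an extra factor $2$.
Under~\eqref{eq:oldN}, the relative error of $\psi_N$ is then at most
\[
  \eta=\frac{\varepsilon/2}{1+\sqrt{1+\varepsilon/2}}=\sqrt{1+\varepsilon/2}-1 .
\]
Since $\eta(2+\eta)=\varepsilon/2$, inequality~\eqref{eq:key} holds with
$\varepsilon/2$ in place of $\varepsilon/3$. Taking expectations
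gives~\eqref{eq:oldbias}, and Proposition~\ref{prop:Z} with $\tau=\varepsilon/3$
gives the sample size $72\varepsilon^{-2}\ln(2/\delta)$.
\end{remark}

\section{Conclusion}
The guarantees of~\cite{dsa} for the Chebyshev Monte Carlo estimator follow from
the three-term recurrence, the binomial series and the moment generating function
of $g^2$. The first two bound the relative error of the polynomial, the third
bounds the sampling error, and~\eqref{eq:key} combines the two errors. Like the
original condition, \eqref{eq:N} grows linearly in $p$ for fixed $\kappa$. We have
not addressed the conjecture in~\cite{dsa} that a degree of order $\sqrt p$ is
enough.

\end{document}
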